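# A coupling proof of the minimax lower bound for causal inference under tail heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ardakani (2026) states that, over a class of heavy-tailed outcomes with β-Hölder tail indices, the average treatment effect at a date with $n_t$ observations cannot be estimated faster than $n_t^{-\beta/(2\beta+1)}$. I prove this bound for the same class and every sample size, using a union bound and the triangle inequality. The class restricts only upper tails, and the proof shows that its minimax risk is in fact infinite. Under fair randomization and a two-sided tail envelope with index $\bar\xi$, the same argument gives the bound whenever it is true, namely for $\bar\xi\ge(\beta+1)/(2\beta+1)$. If the sample size is instead counted per unit of rescaled time, and the tail index is allowed to drift, an elementary integral gives the rate within the Fréchet family.

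## 1 Introduction

A mean can depend heavily on outcomes too rare to appear in the sample. This matters for treatment effects in finance, where tails are heavy and their index may change over time (de Haan and Zhou, 2021; Li and Peng, 2026). The main result of Ardakani (2026, Theorem 2) is a minimax lower bound for the average treatment effect (ATE) in such a setting. Its proof, the only earlier one I know, follows the scheme of Stone (1980) and Tsybakov (2009). It adds a smooth bump to the shape parameter of a generalized extreme value (GEV) law, tunes a bandwidth, differentiates the GEV mean, and applies Le Cam's lemma. It also needs a quadratic Hellinger bound for GEV laws whose supports move with the parameter. That bound is not derived there; the required regularity is proved by Bücher and Segers (2017, Proposition 3.2).

Lower bounds for the tail index itself go back to Hall and Welsh (1984), and Novak (2014) gives explicit versions. The ATE, however, is a difference of means, and means admit a more direct argument. The closest antecedent of my proof is Bahadur and Savage (1956), who move a mean by sending a small probability mass far away. Devroye et al. (2016, Theorem 3.1) calibrate this device to a moment constraint. The device is theirs. What I add is that, applied below the median, it disturbs none of the extreme value conditions.

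I establish three results. First, I prove the lower bound on the original class by coupling two samples, without densities, divergences, bandwidths or a testing lemma. Section 2.1 contains the whole proof. Second, I show that the coupling gives the sharp exponent for fair randomized experiments under a two-sided tail envelope of index at least $1/2$. Third, I treat the rescaled-time sampling that is implicit in the original calculation, where drift in the tail index alone forces the rate. The last two results clarify the scope of the bound and are not needed to prove it.

## 2 Time-varying tails and minimax risk

The model is that of Ardakani (2026). Each unit has a nonrandom date, and the $n_t$ units at date $t$ are copies of $(X_t,W_t,Y_t(0),Y_t(1))$. For each unit one observes the covariate $X$, the treatment $W\in\{0,1\}$, and the outcome $Y=Y(W)$. Let $F_{t,w}$ be the distribution function of $Y_t(w)$, and let $U_{t,w}(s)$ be its quantile of order $1-1/s$. Outcomes are integrable, and the target is $\theta_t=\mathbb E[Y_t(1)-Y_t(0)]$.

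**Assumption 1.** (a) Units are independent. (b) The shape parameters $\xi_{t,w}$ lie in $[\underline\xi,\bar\xi]\subset(0,1)$, and $U_{t,w}(s)$ is second-order regularly varying as $s\to\infty$, uniformly in $t$. (c) For constants $L<\infty$ and $\beta\in(0,1]$, $|\xi_{t,w}-\xi_{\tau,w}|\le L|t-\tau|^\beta$. The GEV location and scale parameters $\mu_{t,w},\sigma_{t,w}$ of the upper tail are bounded, as is $1/\sigma_{t,w}$. (d) There is no interference, and $W_t$ is independent of $(Y_t(0),Y_t(1))$ given $X_t$. (e) The propensity score $e_t(X_t)$ lies in $[\eta,1-\eta]$ for some $\eta>0$.

**Definition 1.** The outcomes lie in the time-varying maximum domain of attraction if, for blocks $I_n(t)$ of $m_n\to\infty$ outcomes at date $t$, there are $a_{t,w}(n)>0$ and $b_{t,w}(n)$ such that, for every $y$,

$$\sup_t\left|\mathbb P\left(\frac{\max_{i\in I_n(t)}Y_i(w)-b_{t,w}(n)}{a_{t,w}(n)}\le y\right)-\exp\left\{-(1+\xi_{t,w}y)_+^{-1/\xi_{t,w}}\right\}\right|\to0. \tag{1}$$

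Let $\mathcal P$ be the class of models satisfying Assumption 1 and Definition 1 with given $(\underline\xi,\bar\xi,L,\beta)$. For $\mathcal Q\subseteq\mathcal P$, write

$$R_t(\mathcal Q)=\inf_{\hat\theta_t}\sup_{P\in\mathcal Q}\mathbb E_P|\hat\theta_t-\theta_t|,$$

where the estimator may use the observations from all dates.

**Remark 1.** GEV laws with shape in $[\underline\xi,\bar\xi]$ meet both tail requirements. They are max-stable, so (1) holds with no error. Expanding $U(s)=\mu+\sigma[\{-\log(1-1/s)\}^{-\xi}-1]/\xi$ gives, for each $y>0$ and uniformly in the parameters,

$$\frac{U(sy)-U(s)}{\sigma s^\xi}=\frac{y^\xi-1}{\xi}+\frac{1-y^{\xi-1}}{2s}+O(s^{-2}),$$

which is the second-order condition.

### 2.1 Coupling and the minimax bound

**Theorem 1.** *For every date $t$ with $n_t\ge1$ and every $M>0$, $R_t(\mathcal P)\ge M/(8n_t)$. In particular,*

$$\inf_{\hat\theta_t}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta_t-\theta_t|\ \ge\ c\,n_t^{-\beta/(2\beta+1)} \tag{2}$$

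*holds with $c=1$.*

*Proof.* Fix a GEV law $F$ with shape in $[\underline\xi,\bar\xi]$, and define $q$ by $F(q)=1/(2n_t)$. Under $P_0$, covariates are constant, treatments are fair coin tosses, and potential outcomes have law $F$, all independently. Then $P_0\in\mathcal P$ by Remark 1, and $\theta_t=0$.

Obtain $P_1$ by subtracting $M$ from every $Y(1)$ at date $t$ that falls below $q$. No distribution function changes above its median. Hence $U_{t,w}(s)$ for $s>2$ and the tail parameters are unchanged, and the probability in (1) changes by at most $2^{-m_n}$. Units remain independent and treatment remains randomized, so $P_1\in\mathcal P$. Now $\theta_t=-\Delta$, where $\Delta=M/(2n_t)$.

Let $D_0$ and $D_1$ be the observed samples before and after the subtraction. By the union bound, $\mathbb P(D_0\ne D_1)\le n_tF(q)=1/2$. For any estimator, the triangle inequality on the event $D_0=D_1$ gives

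$$\mathbb E|\hat\theta_t(D_0)|+\mathbb E|\hat\theta_t(D_1)+\Delta|\ \ge\ \Delta\,\mathbb P(D_0=D_1)\ \ge\ \Delta/2.$$

One of the two risks is therefore at least $\Delta/4=M/(8n_t)$. Taking $M=8n_t^{(\beta+1)/(2\beta+1)}$ gives (2). ∎

Inequality (2) is Theorem 2 of Ardakani (2026). The proof also covers $L=0$ and $\underline\xi=\bar\xi$, where no bump in the tail index is available.

**Remark 2.** Since $M$ is arbitrary, $R_t(\mathcal P)=\infty$, and a finite uniform upper bound requires a smaller class. Imposing common constants in Assumption 1, or a common rate in (1), does not by itself remove the difficulty. The two hypotheses have identical upper tails, their errors in (1) are at most $2^{-m_n}$, and $F$ may have any admissible location and scale. The natural remedy is to restrict both tails.

### 2.2 Two-sided tail envelopes

For $K\ge2$, let $\mathcal P_K$ consist of the models in $\mathcal P$ with propensity score $1/2$ and

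$$\mathbb P(|Y_\tau(w)|>y)\le Ky^{-1/\bar\xi}\qquad\text{for all }\tau,\ w,\text{ and }y>0.$$

On this class the risk is finite, and the coupling proves (2) in every case in which it holds.

**Proposition 1.** *Let $1<p\le2$ and $p<1/\bar\xi$. There is a constant $C=C(K,p,\bar\xi)$ such that, for all $n_t\ge1$,*

$$\tfrac18\,n_t^{-(1-\bar\xi)}\le R_t(\mathcal P_K)\le C\,n_t^{-(1-1/p)}.$$

*Consequently, (2) holds over $\mathcal P_K$, with some $c>0$ independent of $n_t$, if and only if $\bar\xi\ge(\beta+1)/(2\beta+1)$.*

*Proof.* In the proof of Theorem 1, take $F(y)=\exp(-y^{-1/\bar\xi})$ for $y>0$ and $M=(2n_t)^{\bar\xi}$. Under either hypothesis, an outcome exceeds $y$ with probability at most $y^{-1/\bar\xi}$. It always exceeds $-M$, and it is negative with probability at most $1/(2n_t)=M^{-1/\bar\xi}$. It therefore falls below $-y$ with probability at most $y^{-1/\bar\xi}$. Both hypotheses lie in $\mathcal P_K$, which gives the lower bound.

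For the upper bound, average $Z_i=2(2W_i-1)Y_i$ over the units at date $t$. These variables have mean $\theta_t$, and integrating the envelope bounds their $p$th absolute moments uniformly. The inequality of von Bahr and Esseen (1965, Theorem 2) states that $\mathbb E|\sum V_i|^p\le2\sum\mathbb E|V_i|^p$ for independent centered $V_i$ and $1\le p\le2$. Apply it to $V_i=Z_i-\theta_t$, take $p$th roots, and divide by $n_t$.

If $\bar\xi\ge(\beta+1)/(2\beta+1)$, the lower bound implies (2) with $c=1/8$. Otherwise choose $p$ with $(2\beta+1)/(\beta+1)<p<\min\{2,1/\bar\xi\}$. The upper bound is then $o(n_t^{-\beta/(2\beta+1)})$. ∎

### 2.3 Drift in the tail index

So far $n_t$ has counted the units at one date, as in the simulations of Ardakani (2026). The Hellinger calculation in that paper uses a different count. For a bump of height $\delta_n$ and width $h_n\to0$, it bounds the sum of squared distances by a multiple of $n_th_n\delta_n^2$. With $n_t$ units at the central date, that date alone contributes order $n_t\delta_n^2$, which diverges. The calculation thus treats $n_t$ as the number of units per unit of rescaled time. I denote this quantity by $\nu$ and prove the bound for it as well.

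The moving support can be avoided by using the Fréchet laws

$$\Phi_\xi(y)=\exp(-y^{-1/\xi}),\qquad y>0,$$

with densities $\varphi_\xi$. The law $\Phi_\xi$ is $\mathrm{GEV}(1,\xi,\xi)$ and has mean $\Gamma(1-\xi)$. Bücher and Segers (2017) point out the advantage of this family's fixed support, and Pain (2023) computes its Kullback–Leibler divergence. The following explicit inequality suffices here.

**Lemma 1.** *For $\xi,\xi'>0$ and $d=(\xi'-\xi)/(\xi'+\xi)$, one has $\int\sqrt{\varphi_\xi\varphi_{\xi'}}\ge1-d^2$.*

*Proof.* Write $1/\xi=r(1+d)$ and $1/\xi'=r(1-d)$. The substitution $u=y^{-r}$ gives

$$\int\sqrt{\varphi_\xi\varphi_{\xi'}}=\sqrt{1-d^2}\int_0^\infty e^{-u\cosh(d\log u)}\,du.$$

Comparing power series shows that $\cosh(dx)-1\le d^2(\cosh x-1)$, so $u\cosh(d\log u)\le u+d^2(u-1)^2/2$. Since $e^{-z}\ge1-z$ and $\int_0^\infty(u-1)^2e^{-u}du=1$, the integral on the right is at least $1-d^2/2\ge\sqrt{1-d^2}$. ∎

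Let $\mathcal F$ consist of the models with constant covariates, fair coin treatments, $Y_\tau(0)\sim\Phi_{\underline\xi}$ and $Y_\tau(1)\sim\Phi_{\xi(\tau)}$, all independent. Here $\xi(\cdot)$ is any $(L,\beta)$-Hölder function with values in $[\underline\xi,\bar\xi]$. Remark 1 gives $\mathcal F\subset\mathcal P$. Outcomes in $\mathcal F$ are positive and exactly GEV, and the path of the tail index is the only unknown.

**Theorem 2.** *Suppose $L>0$ and $\underline\xi<\bar\xi$. Let $\nu\ge1$, $\kappa>0$ and $h=\nu^{-1/(2\beta+1)}$, and suppose that at most $\kappa\nu h$ units have dates in $(t-h,t+h)$. Then*

$$R_t(\mathcal F)\ge\frac{c_0}{16}\,\nu^{-\beta/(2\beta+1)},\qquad c_0=\min\{L,\ \bar\xi-\underline\xi,\ \underline\xi/\sqrt\kappa\}.$$

*Proof.* Compare the paths $\xi_0(\tau)=\underline\xi$ and $\xi_1(\tau)=\underline\xi+c_0(h-|\tau-t|)_+^\beta$. Both are admissible, because $h\le1$ and $|x^\beta-z^\beta|\le|x-z|^\beta$ for $x,z\ge0$. They differ by at most $\delta=c_0h^\beta$, with equality at $t$. Convexity of $\Gamma$ gives $\Gamma'\le\Gamma'(1)<-1/2$ on $(0,1]$, so the two values of $\theta_t$ differ by at least $\delta/2$.

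Let $p_0,p_1$ be the densities of the whole sample. The affinity $\int\sqrt{p_0p_1}$ factors over units. A unit outside the window contributes $1$. A unit inside contributes the average of $1$ and a Fréchet affinity, which is at least $1-\delta^2/(4\underline\xi^2)$ by Lemma 1. Since $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$, and $\nu h\delta^2=c_0^2$,

$$\int\sqrt{p_0p_1}\ \ge\ 1-\frac{\kappa\nu h\delta^2}{4\underline\xi^2}\ \ge\ \frac34.$$

The remaining step is the two-point argument of Le Cam (1973). By Cauchy–Schwarz,

$$\frac9{16}\le\int\min(p_0,p_1)\int\max(p_0,p_1)\le2\int\min(p_0,p_1).$$

By the triangle inequality, the two risks of any estimator sum to at least $(\delta/2)\int\min(p_0,p_1)\ge\delta/8$. ∎

**Remark 3.** With one unit at each date $i/n$, Theorem 2 applies with $\nu=n$ and $\kappa=3$. In this design a block naturally pools $m_n\le n$ neighboring dates, and both hypotheses still satisfy (1). To see this, write each treated potential outcome as $Z^{\xi(\tau)}$ with $Z\sim\Phi_1$, and let $Z_*$ be the largest $Z$ in the block. When $Z_*\ge1$, the block maximum and each $Z_*^{\xi(\tau)}$ lie between $Z_*^{\underline\xi}$ and $Z_*^{\underline\xi+\delta}$. The ratio of these bounds tends to one in probability, uniformly over blocks, because $Z_*/m_n\sim\Phi_1$ and $\delta\log m_n\to0$.

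## 3 Conclusion

The minimax lower bound of Ardakani (2026) follows from two samples that coincide with probability at least one half but have different treatment effects. On the original class, this coupling shows that the risk is infinite. Under fair randomization and a two-sided envelope, it gives the stated bound exactly when that bound is true. The exponent $\beta/(2\beta+1)$ reflects drift in the tail index when observations are spread over rescaled time, and the Fréchet family is then enough to obtain it. Upper bounds with an unknown propensity score are not considered here.
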